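# Cheaper to Mix than to Choose: The Kernel-Evaluation Cost of Optimal Mixtures of Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mixture-UCB algorithms of Rezaei, Farnia and Li learn a mixture of $m$ generative models under a kernel score by comparing all pairs among $T$ generated samples. We determine how far this quadratic cost and the accompanying regret can be improved together, for bounded kernels and learners that see samples only through kernel evaluations. Suppose that $N$ evaluations are allowed, the optimal loss is at most $\ell$, and $2\le m\le n:=\min\{T,N\}$. We prove that, up to logarithmic factors, the minimax regret per round is

$$\sqrt{\frac{m\ell}{n}}+\frac mn+\frac{\sqrt m}{N^{3/4}}.$$

The lower bound allows every evaluation to be chosen adaptively and answered exactly. The dependence on $m$ separates mixing from choosing. If one model has zero loss, finding a single model with expected loss $\epsilon$ takes $\tilde\Theta(m\epsilon^{-4/3})$ evaluations in the worst case, whereas finding such a mixture takes only $\tilde\Theta(m/\epsilon+m^{2/3}\epsilon^{-4/3})$. For kernels with nonnegative values, including the Rényi kernel entropy loss, the third term can be removed.

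## 1 Introduction

Kernel scores assess a generative model by comparing its samples in pairs. Examples are the kernel inception distance (KID) (Bińkowski et al., 2018) and the Rényi kernel entropy (RKE) (Jalali et al., 2023). Rezaei, Farnia and Li (2025) observed that a mixture of models can score better than any of its members, and formulated the search for the best mixture as a multi-armed bandit problem. With $m$ models and $T$ samples, their Mixture-UCB-CAB algorithm has regret $O(\sqrt{m\log T/T})$ per round. They note that this is nearly optimal, because linear losses already encode ordinary bandits.

That lower bound does not involve the kernel, and so says nothing about the cost of using it. Both Mixture-UCB algorithms evaluate the kernel $\Theta(T^2)$ times. This raises the following question: how small can the regret be if the kernel is evaluated only $N$ times?

One might expect the search over all mixtures to need more evaluations than the search over $m$ individual models. We show that the worst-case cost of mixing is polynomially smaller in $m$, even on instances where a single model is optimal.

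### 1.1 The Trade-off between Regret and Kernel Evaluations

We consider bounded kernels and learners that, like Mixture-UCB, use the samples only through kernel values. A limited budget then adds the term $\sqrt m/N^{3/4}$ to the statistical regret, up to logarithmic factors.

The dependence on $m$ has an informal explanation. The errors of different models may be orthogonal, so rejecting a model can require comparing it with itself. Dividing the budget among the models in this way gives accuracy $(m/N)^{3/4}$. A mixture averages orthogonal errors away, and has only to remove the error that its members share. All models can be measured against one summary of that error.

The contributions of this work, all in the kernel-evaluation model, are:

- Proving a regret lower bound that allows adaptive choices of both models and sample pairs (Section 4).
- Constructing the Mixture-Thin algorithm, which matches this bound up to logarithmic factors without knowing the optimal loss (Section 5).
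- Separating the cost of finding a good mixture from the cost of finding a good single model or sparse mixture, when one model has zero loss (Section 6).

## 2 Related Work

**Bandit Selection of Mixtures.** Our loss and regret are those of Rezaei et al. (2025), without a linear term. Dibaei Nia and Farnia (2026) remove the exploration bonus and obtain square-root regret under structural conditions. Agrawal and Devanur (2014) and Berthet and Perchet (2017) study bandits with a global convex loss, and the latter obtain fast rates under curvature or gap conditions. These results count samples. Our contribution is the joint dependence on the number of models and the number of evaluations.

**Learning with Few Kernel Evaluations.** Clarkson et al. (2012) give sampling-based primal–dual algorithms for kernel problems over the simplex. Cesa-Bianchi et al. (2015) prove lower bounds for supervised learning with a budget of kernel entries. For comparing two fixed distributions, Gretton et al. (2012) give a linear-time statistic. Domingo-Enrich et al. (2023) match the quadratic-time test in near-linear time for standard kernels and subexponential distributions, and Choi et al. (2026) study optimal subquadratic tests. We impose no dimension or smoothness condition, and the sampling distribution changes as the learner runs.

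**Techniques.** The algorithm builds on the self-balancing walk (Alweiss et al., 2021), kernel thinning and its blockwise form (Dwivedi and Mackey, 2021; Shetty et al., 2022), randomized multilevel estimation (Rhee and Glynn, 2015), and log-barrier bandits (Wei and Luo, 2018). Playing against a running sum goes back to Blackwell (1956). The lower bound concerns a partly observed Gaussian Gram matrix. Brennan et al. (2021) analyze such matrices for a fixed set of entries. To handle adaptive entries we borrow the two-sided shift of Pfister (1981) and Richthammer (2007) from statistical mechanics.

## 3 Preliminaries

### 3.1 Kernel Scores

Let $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ is a measurable map into the unit ball of a separable Hilbert space. The loss of a distribution is

$$L(P):=\mathbb E_{X,X'\overset{\rm iid}{\sim}P}[\kappa(X,X')]=\|\mathbb E_P\phi(X)\|^2 .$$

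Let $k_0$ be a kernel with $k_0(x,x)\le1$ and feature map $\phi_0$. The RKE loss is the case $\kappa=k_0^2$. For KID, or any squared maximum mean discrepancy (MMD) to a reference $Q$, attach a fresh $y\sim Q$ to each generated sample $x$ and take $\phi=(\phi_0(x)-\phi_0(y))/2$. Then $L=\mathrm{MMD}^2/4$, and evaluating $\kappa$ takes four evaluations of $k_0$.

### 3.2 Mixture Bandits with an Evaluation Budget

Model $i\in[m]$ has distribution $P_i$ and mean feature $\mu_i$. For a probability vector $\alpha$, write $\mu_\alpha=\sum_i\alpha_i\mu_i$ and $L(\alpha)=\|\mu_\alpha\|^2$. Let $\alpha^*$ be a minimizer, $\mu^*=\mu_{\alpha^*}$ and $L^*=L(\alpha^*)$.

In round $t\le T$, the learner picks $b^{(t)}\in[m]$ and a sample $x^{(t)}\sim P_{b^{(t)}}$ is generated. At any time it may request $\kappa(x^{(s)},x^{(t)})$ for two existing samples. It may make at most $N$ requests and receives no other information. Its computation is unrestricted. With $\hat P^{(T)}$ the empirical distribution of the samples, its regret is

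$$R:=\mathbb E[L(\hat P^{(T)})]-L^*.$$

Throughout, $2\le m\le n:=\min\{T,N\}$ and $\iota:=\log(TN)$. The letters $c,C$ denote positive absolute constants. The notation $\lesssim$ and $\tilde O,\tilde\Theta,\tilde\Omega$ hides constants and fixed powers of $\iota$.

## 4 A Lower Bound for Adaptive Kernel Evaluations

**Theorem 1.** *For every $\ell\in[0,1]$ and every learner with budget $N$, there is an instance with $L^*\le\ell$ on which*

$$R\ge c\left(\sqrt{\frac{m\ell}{n}}+\frac mn+\frac{\sqrt m}{N^{3/4}\,\iota^{5/2}}\right).$$

The proof is given in Appendix A.1. The first two terms follow from the usual bandit argument. The third comes from the following construction.

Let $k=\lceil\sqrt N\rceil$ and $d=\lceil C_0k\iota^5\rceil$ for a large constant $C_0$. Fix $\epsilon\in[0,1]$ and $W\in\mathbb R^{d\times d}$ with $\|W\|\le3$. Draw independent $u,v,z\sim\mathcal N(0,I_d/d)$ and set

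$$\psi=\left(\begin{pmatrix}3I&W\\W^\top&3I\end{pmatrix}^{1/2}\begin{pmatrix}u\\v\end{pmatrix},\ z\right).$$

Replace $\psi$ by zero if one of $u,v,z$ has squared norm above $2$, so that $\|\psi\|^2\le26$. For $\beta\in\{0,1\}$, let $P_{W,\beta}$ be the law of the unit vector

$$x=27^{-1/2}\Big(\psi,\ \beta\sqrt\epsilon,\ \pm\sqrt{27-\|\psi\|^2-\beta\epsilon}\ \mathbf e_\tau\Big),\tag{1}$$

where the sign and $\tau\in[10^5T^2]$ are independent and uniform. The kernel is the inner product. By symmetry, $P_{W,\beta}$ has mean $(0,\beta\sqrt{\epsilon/27},0)$.

One model is $P_{W,0}$, all others are $P_{W,1}$, and $W$ is random. The good model changes kernel values by order $\epsilon$, against fluctuations of order $d^{-1/2}$. If these fluctuations were independent, finding it would require $\epsilon^2dN/m\ge c$. They are dependent, because their Gram matrix has rank at most $3d$. The proof shows that $N$ adaptive evaluations cannot exploit this.

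The third term also holds for MMD with the Gaussian kernel $e^{-\|x-y\|^2/2}$ or the cubic kernel $(1+\langle x,y\rangle)^3/8$ on a high-dimensional unit sphere, if the reference is likewise seen only through kernel evaluations on its samples (Appendix A.1).

## 5 Online Selection with Few Evaluations – Mixture-Thin

For a set of rounds $I$, write $S_I=\sum_{t\in I}\phi(x^{(t)})$. The algorithm penalizes each new sample for its inner products with earlier block sums. A power of two $B$ controls the budget per round. Put

$$J=1+\lceil\log_2T\rceil,\qquad a=C_1\iota,\qquad\rho=Ja^{3/2},$$

where $C_1$ is a large constant. All vectors are stored as linear combinations of sample features.

### 5.1 Estimating Inner Products with a Block

Let $I$ be a completed block whose length $w$ is a power of two. For each of the next samples, at most $2w$ in number, we compute an estimate $y_t^I$ of $\langle S_I,\phi(x^{(t)})\rangle$. If $w\le B$, we compute it exactly and put $\theta^I=S_I$. Otherwise let $s$ be the largest power of two with $s^2\le Bw$, so that $B\le s<w$. In this subsection and in Appendix A.2, $k$ ranges over powers of two.

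**Thinning.** We halve the block repeatedly. To pass from $2k$ points to $k$, form $k$ pairs and split them into groups of $g=\min\{k,Bw/k\}$ pairs. Within a group, let $v_j$ be half the difference of the features in pair $j$. Starting from $D_0=0$, draw $\sigma_j\in\{\pm1\}$ with mean $-\langle D_{j-1},v_j\rangle/a$, clipped to $[-1,1]$, and set $D_j=D_{j-1}+\sigma_jv_j$. Keep the first point of the pair if $\sigma_j=1$ and the second otherwise. Let $\theta_k$ be $w/k$ times the sum of the $k$ surviving features, and put $\theta^I=\theta_s$.

**Approximation.** Evaluating $h(x):=\langle\theta_s,\phi(x)\rangle$ costs $s$ evaluations. To get cheaper approximations, keep a vector $\vartheta_k$ for each $B\le k<s$, initially zero. Let $h_k(x)$ be the point of

$$\big[\langle\theta_k,\phi(x)\rangle-2\rho w/k,\ \langle\theta_k,\phi(x)\rangle+2\rho w/k\big]\tag{2}$$

nearest to $\langle\vartheta_k,\phi(x)\rangle$, and let $h_s=h$.

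**Estimation.** Given $x=x^{(t)}$, draw $\xi$ uniformly from $[0,1]$ and compute the terms that are present in

$$\bar y=h_B(x)+\sum_{B<k\le s}\frac kB\,\mathbf 1\{\xi\le B/k\}\,\big(h_k(x)-h_{k/2}(x)\big).\tag{3}$$

Let $y_t^I$ be $\bar y$ clipped to $[-17J\rho w,17J\rho w]$. Then, for each $B\le k<s$, with probability $k/w$ perform the least-mean-squares update

$$\vartheta_k\leftarrow\vartheta_k+e_k(x)\phi(x),\qquad e_k(x):=h(x)-\langle\vartheta_k,\phi(x)\rangle .$$

The vectors $\vartheta_k$ are shared by all models and control the variance on the samples actually drawn. The intervals (2) control the range for every model, including those rarely drawn.

### 5.2 The Mixture-Thin Algorithm

We use the following *log-barrier learner* for losses $y_t\in[-Y,Y]$. Start with uniform $p_1$ and $\eta=1/(2Y)$. Draw $b^{(t)}\sim p_t$, put $\hat y_t=y_t\mathbf e_{b^{(t)}}/p_{t,b^{(t)}}$, and let $p_{t+1}$ minimize $\eta\langle p,\hat y_t\rangle+\mathsf D(p,p_t)$ over probability vectors, where

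$$\mathsf D(p,q)=\sum_i\big(p_i/q_i-1-\log(p_i/q_i)\big).$$

When $\eta^2\sum y_t^2$ exceeds $m\log T$ within the current run, halve $\eta$ and restart from the uniform vector.

**Algorithm 1 (Mixture-Thin).** Let $\chi=C_2\iota^4$ for a large constant $C_2$. If $N<\chi$, or if the budget runs out, act arbitrarily.

1. Set $T_0=\min\{T,\lfloor N/\chi\rfloor\}$. Let $B$ be the largest power of two with $\chi BT_0\le N$.
2. Divide the first $T_0$ rounds into epochs of lengths $1,2,4,\dots$ in increasing order, using each length once or twice. Every positive integer has such a representation. In the first epoch, pick any model.
3. For each later epoch $E$, with length $\nu$ and predecessor $E^-$:
   - Form a pair $(I,I')$ from the left and right halves of each dyadic subinterval of $E$ of length at least two, including $E$. Its weight $c_I$ is the number of dyadic subintervals of $E$ that contain both halves.
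   - Add the pair $(E^-,E)$ with weight $1/4$.
   - Run a fresh log-barrier learner with $Y=17J^3\rho\nu$ and losses $y_t=\sum_{(I,I'):\,t\in I'}c_Iy_t^I$.
4. Let $\bar\alpha$ be the proportions of the models in the first $T_0$ rounds. Draw all remaining samples from the mixture $\bar\alpha$.

The weights make the learner control the block sums at every time scale. This limits the damage caused by its own reaction to thinning errors.

**Theorem 2.** *Mixture-Thin makes at most $N$ evaluations, and on every instance*

$$R\lesssim\sqrt{\frac{mL^*}{n}}+\frac mn+\frac{\sqrt m}{N^{3/4}}.$$

*The same bound holds for $\mathbb E[L(\bar\alpha)]-L^*$.*

The proof is given in Appendix A.2. By Theorems 1 and 2, on instances with $L^*\le\ell$ the budget needed to match an unrestricted learner up to logarithmic factors is

$$N=\tilde\Theta\left(T+\frac{T^{4/3}}{(m+\ell T)^{2/3}}\right).$$

In particular, $N=T$ already recovers the $\tilde O(\sqrt{m/T})$ guarantee of Mixture-UCB-CAB.

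The third term depends on cancellation between kernel values. It is therefore absent for RKE, as the next result shows. The proof is given in Appendix A.3.

**Proposition 1.** *There is a learner with budget $N$ that has $R\lesssim\sqrt{mL^*/n}+m/n$ whenever $\kappa$ takes only nonnegative values.*

## 6 Mixtures versus Single Models

A *selector* draws as many samples as it likes, makes at most $N$ evaluations, and outputs a probability vector $\hat\alpha$. It can postpone drawing a sample until that sample is used, so we take $T=2N$. Let $\mathcal E_r(m,N)$ be the minimax value of $\mathbb E[L(\hat\alpha)]$ over selectors whose output uses at most $r$ models, and over instances in which **some single model has zero loss**.

**Theorem 3.** *For $2\le m\le N$,*

$$\mathcal E_m(m,N)=\tilde\Theta\left(\frac mN+\frac{\sqrt m}{N^{3/4}}\right),\qquad\mathcal E_1(m,N)=\tilde\Theta\left(\frac{m^{3/4}}{N^{3/4}}\right).$$

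*Moreover, for $1\le r\le m/2$,*

$$\mathcal E_r(m,N)\ge\frac{c}{r\log^{5/2}N}\Big(\frac mN\Big)^{3/4}.$$

The proof is given in Appendix A.4. When $N\ge m^2$, committing to one model loses a factor $\tilde\Theta(m^{1/4})$. Any rate-optimal selector must then sometimes mix $\tilde\Omega(m^{1/4})$ models, although it knows that one of them is perfect.

## 7 Conclusion and Limitations

We determined the minimax trade-off between regret and kernel evaluations for mixture selection, up to logarithmic factors. It gives a computational reason to use mixtures that applies even when they cannot improve on the best model's score.

The lower bounds are worst-case and high-dimensional. They do not apply to algorithms that read feature coordinates directly. The upper bound does not cover an additional linear quality score such as Precision. We have not optimized the logarithmic factors, and we report no experiments. The exact order of $\mathcal E_r$ for intermediate $r$ remains open.

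## A Appendix

### A.1 Proof of Theorem 1

For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We use four known results.

**(F1)** (Davidson and Szarek, 2001.) For $p\le d$, the singular values of a $p\times d$ matrix with independent $\mathcal N(0,1/d)$ entries are within $\sqrt{p/d}+x$ of $1$, with probability at least $1-2e^{-dx^2/2}$.

**(F2)** (Krahmer et al., 2014, Theorem 3.1 and (2.1).) Let $\mathcal A$ be a set of matrices with Frobenius norms at most $r_F$ and operator norms at most $r_o$. Let $\gamma=\int_0^\infty\sqrt{\log\mathsf N(x)}\,dx$, where $\mathsf N(x)$ is its covering number in operator norm. For a standard Gaussian vector $g$,

$$\sup_{A\in\mathcal A}\big|\|Ag\|^2-\|A\|_F^2\big|\le C(\gamma^2+\gamma r_F+r_Fr_o)+x$$

except with probability $2\exp\big(-c\min\{x^2/(r_o^2(\gamma+r_F)^2),\ x/r_o^2\}\big)$.

**(F3)** (Tropp, 2015, Theorem 6.1.1.) Let $X_j$ be independent centered $T\times T$ matrices. If $\|X_j\|^2$, $\|\sum_j\mathbb EX_jX_j^\top\|$ and $\|\sum_j\mathbb EX_j^\top X_j\|$ are all at most $\sigma^2$, then $\mathbb E\|\sum_jX_j\|\le C\sigma\log(2T)$.

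**(F4)** (The Gaussian case of the master bound of Tropp, 2011.) Let $X_j$ be predictable symmetric $T\times T$ matrices with $\sum_jX_j^2\preceq\sigma^2I$ surely, and let the $g_j$ be conditionally standard Gaussian. Then $\mathbb P(\|\sum_jg_jX_j\|>1)\le2Te^{-1/(2\sigma^2)}$.

Let $k,d$ be as in Section 4. Let $U,V,Z\in\mathbb R^{T\times d}$ and $W\in\mathbb R^{d\times d}$ have independent $\mathcal N(0,1/d)$ entries, and denote the rows of $U,V,Z$ by $u_t,v_t,z_t$. For an edge $e=\{s,t\}$ with $s\ne t$, put

$$A_e=u_sv_t^\top+u_tv_s^\top,\qquad a_e(W,Z)=\langle A_e,W\rangle+\langle z_s,z_t\rangle .$$

For $H\subseteq[T]$, let $\Pi_H$ and $\Pi'_H$ project onto the orthogonal complements of $\{u_h\}_{h\in H}$ and $\{v_h\}_{h\in H}$. Before proving the theorem, we establish three lemmas.

**Lemma 1.** *With probability at least $31/32$, both of the following hold.*

*(i) In each of $U,V,Z$, every set of at most $2k$ rows has Gram matrix with spectrum in $[1/2,2]$.*

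*(ii) For every $H$ with $|H|\le2k$, every graph on $[T]\setminus H$ with at most $k^2$ edges and maximum degree at most $k$, and all edge coefficients $f$,*

$$\tfrac18\|f\|^2\le\Big\|\sum_ef_e\,\Pi_HA_e\Pi_H'\Big\|_F^2\le6\|f\|^2 .$$

*Proof.* By (F1) and a union bound, (i) fails with probability at most $Ce^{-cd}$.

For (ii), first take $H=\emptyset$ and condition on a matrix $V$ satisfying (i). Let $\mathcal X$ be the set of $T\times T$ matrices with Frobenius norm at most one, at most $2k^2$ nonzero entries, and at most $k$ nonzero entries in each row and column. Applying (i) row by row gives

$$\tfrac12\|X\|_F^2\le\|XV\|_F^2\le2\|X\|_F^2\qquad(X\in\mathcal X).\tag{4}$$

We cover $\mathcal XV$ in operator norm by Maurey's empirical method. Fix $X\in\mathcal X$ and an integer $r\ge k$. Keep each nonzero entry independently with probability $p_{st}=\min\{1,r(X_{st}^2+k^{-2})\}$ and divide it by $p_{st}$. The result $X'$ has mean $X$, entries in $[-1,1]$, and at most $3r$ nonzero entries on average. Each entry of $X'-X$ has variance at most $1/r$ and absolute value at most $k/(2r)\le\sqrt{k/r}$.

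Write $(X'-X)V=\sum_{s,t}(X'-X)_{st}\mathbf e_sv_t^\top$. Its first variance matrix has norm at most $2k/r$. Its second is dominated by $r^{-1}\sum_tk_tv_tv_t^\top$, where $k_t$ counts the nonzero entries in column $t$ of $X$. The vector $(k_t/k)_t$ lies in $[0,1]^T$ and has sum at most $2k$, so it is a convex combination of indicators of sets of size at most $2k$. By (i), this matrix also has norm at most $2k/r$. The $v_t$ span at most $T$ dimensions, so (F3) gives

$$\mathbb E\|(X'-X)V\|\le C\iota\sqrt{k/r}.$$

By Markov's inequality, some outcome has at most $\min\{9r,2k^2\}$ nonzero entries and at most three times this error. Rounding its entries to multiples of $1/r$ adds at most $C/\sqrt r$, by (4). Hence $\mathcal XV$ has a cover of radius $C\iota\sqrt{k/r}$ and size at most $(3rT^2)^{\min\{9r,2k^2\}}$. Taking $r=2^jk$, its entropy integral is at most

$$C\sum_{j\ge0}\iota\,2^{-j/2}\sqrt{\min\{2^jk,k^2\}(\iota+j)}\le C\iota^{5/2}\sqrt k .$$

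Apply (F2) to the matrices $d^{-1/2}I_d\otimes(XV)^\top$, with $g$ formed from the columns of $\sqrt d\,U$. Here $r_F=\sqrt2$, $r_o=\sqrt{2/d}$ and $\gamma\le C/\sqrt{C_0}$. For large $C_0$, except with probability $2e^{-cd}$,

$$\big|\|U^\top XV\|_F^2-\|XV\|_F^2\big|\le\tfrac14\qquad\text{for all }X\in\mathcal X.$$

By (4) and homogeneity, $\frac14\|X\|_F^2\le\|U^\top XV\|_F^2\le3\|X\|_F^2$. If $X$ is the symmetric matrix with entries $f_e$, then $U^\top XV=\sum_ef_eA_e$ and $\|X\|_F^2=2\|f\|^2$.

For general $H$, condition on the rows in $H$. The other rows, once projected, are independent Gaussians in dimension $d'=d-|H|\ge d/2$. The same argument applies, with an extra scale factor $(d'/d)^2\in[1/4,1]$. A union bound over the at most $(T+1)^{2k}$ sets $H$ completes the proof. ∎

Now consider the following game, in which $m=1$ is allowed. A randomized player knows $U,V$ and adaptively queries at most $N$ distinct edges. With each query $e$ it names a set $\mathcal N_e\subseteq[m]$ of size at most two. Under $\mathbb P_0$ the answer is $a_e(W,Z)$. Under $\mathbb P_i$ the answer is $a_e(W,Z)-\epsilon\mathbf 1\{i\in\mathcal N_e\}$. Finally the player outputs a set $\mathcal I\subseteq[m]$.

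In the query graph $G$, call a vertex *heavy* if its degree exceeds $k$, and an edge *light* if neither endpoint is heavy. The set $H$ of heavy vertices has size at most $2N/k\le2k$. Put $\bar A_e=\Pi_HA_e\Pi'_H$, which is zero for every edge of $G$ that is not light. On the event of Lemma 1, the projection of $W$ onto the span of these matrices is uniquely $\sum_{e\text{ light}}\lambda_e\bar A_e$. Let $\Lambda$ be the symmetric matrix with entries $\lambda_e$ on light edges and zeros elsewhere.

**Lemma 2.** *Condition on the player's randomness and on $U,V,Z$ satisfying Lemma 1. Under $\mathbb P_0$, we have $\|\Lambda\|\le1$ with probability at least $31/32$.*

*Proof.* Pad the game to $N$ steps with idle steps. Let $G_j,H_j$ be the graph and heavy set after step $j$. Define the increasing subspaces

$$\mathcal T_j=\{M:\Pi_{H_j}M\Pi'_{H_j}=0\},\qquad\mathcal S_j=\mathcal T_j+\operatorname{span}\{A_e:e\in G_j\}.$$

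Let $W_j$ be the projection of $W$ onto $\mathcal S_j$. The matrices $W_1,\dots,W_{j-1}$ determine the first $j-1$ answers, and hence $\mathcal S_j$. By induction, given these matrices, $W-W_{j-1}$ is an isotropic Gaussian on $\mathcal S_{j-1}^\perp$. Thus

$$W_j-W_{j-1}=d^{-1/2}\sum_{O\in\mathcal O_j}g_O\,O,$$

where $\mathcal O_j$ is a predictable orthonormal basis of $\mathcal S_j\cap\mathcal S_{j-1}^\perp$ and the $g_O$ are conditionally independent standard Gaussians.

By Lemma 1(ii), each $M\in\mathcal S_j$ has a unique coefficient vector $f^j(M)$, supported on the light edges of $G_j$, with $M-\sum_ef^j(M)_eA_e\in\mathcal T_j$. The linear map $f^j$ has norm at most $\sqrt8$. By uniqueness,

$$f^j(M)_e=f^{j'}(M)_e\quad\text{if }M\in\mathcal S_j,\ j\le j'\text{ and }e\cap H_{j'}=\emptyset.\tag{5}$$

For $O\in\mathcal O_j$, let $X_O$ be the symmetric matrix with entries $f^j(O)_e$. Since $\lambda=f^N(W_N)$, (5) shows that $\Lambda$ is a principal submatrix of $d^{-1/2}\sum_Og_OX_O$, padded with zeros.

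To bound the variance, form the matrix $K$ with entries $K_{O,e}=f^j(O)_e$ for $O\in\mathcal O_j$. Its columns are the edges that are light at some step. Let $j_e$ be the last step at which $e$ is light. The entry vanishes if $j>j_e$. By (5), for each $j'$ the submatrix with $j\le j'\le j_e$ is part of the matrix of $f^{j'}$ in an orthonormal basis, and so has norm at most $\sqrt8$.

We now use the dyadic argument for triangular truncation (Kwapień and Pełczyński, 1970). The triangle $\{j\le j_e\}$ consists of its diagonal and the rectangles (left half) × (right half) of dyadic intervals. The diagonal pieces have disjoint rows and columns, and so do the rectangles of any one scale. Each piece has norm at most $\sqrt8$. Hence $\|K\|\le C\iota$.

For $y\in\mathbb R^T$, let $y^{[t]}$ have entry $y_s$ at each column $\{s,t\}$ of $K$ and zeros elsewhere. Each vertex lies in at most $k$ edges that are ever light, so

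$$\sum_O\|X_Oy\|^2=\sum_t\|Ky^{[t]}\|^2\le C\iota^2k\|y\|^2 .$$

Therefore (F4) applies with $\sigma^2=C\iota^2k/d\le C/(C_0\iota^3)$, which proves the lemma for large $C_0$. ∎

**Lemma 3.** *There is a constant $c_0\in(0,1)$ such that, if $\epsilon^2\le c_0m/(dN)$, every player satisfies*

$$\frac1m\sum_{i=1}^m\sqrt{\mathbb P_i(i\in\mathcal I)}\ge\frac13\left(\frac{\mathbb E_0|\mathcal I|}{m}-\frac18\right).$$

*Proof.* Let $\mathcal G$ be the event that the conclusions of Lemmas 1 and 2 hold in the unshifted game. Then $\mathbb P_0(\mathcal G)\ge15/16$. Fix the player's randomness and matrices $U,V$ with the properties in Lemma 1. The remaining variable $\omega=(W,Z)$ has density $\pi(\omega)\propto e^{-d\|\omega\|^2/2}$, where $\|\omega\|$ is the Euclidean norm of all its entries.

The *record* of a run lists its queries, named sets and output, but not its answers. There are finitely many records. A record $\mathsf r$ with graph $G$ occurs exactly when the answer vector lies in some measurable set $\mathcal B_{\mathsf r}\subseteq\mathbb R^G$.

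Fix $\mathsf r$ and $i$. Let $\delta_e=\epsilon\mathbf 1\{i\in\mathcal N_e\}$ for $e\in G$. Let $\Sigma$ be the symmetric $H\times H$ matrix with entries $\delta_e$ on edges and zeros elsewhere. Put

$$q_i=\|\delta\|^2+\sum_{h\in H}\frac{\deg h}{k}\|\Sigma\mathbf e_h\|^2 .$$

Since $|\mathcal N_e|\le2$, $|H|\le2k$ and $\sum_h\deg h\le2N$,

$$\sum_iq_i\le10\epsilon^2N.\tag{6}$$

We construct maps $F_\pm$ that change the answers on $G$ by exactly $\pm\delta$. The identities and estimates below are for those $\omega$ that lie in $\mathcal G$ and produce $\mathsf r$ in the unshifted game. Call this set $\Omega_{\mathsf r}$.

*Edges with two heavy endpoints.* Let $U_H,V_H,Z_H$ consist of the rows in $H$, and let $+$ denote the pseudoinverse. Put $\Delta=\frac12U_H^+\Sigma(V_H^+)^\top$. Then $\langle A_e,\Delta\rangle=\delta_e$ on these edges, and $\|\Delta\|_F^2\le2\|\delta\|^2$.

For $h\in H$, both $\Delta v_h$ and $\Delta^\top u_h$ have norm at most $\|\Sigma\mathbf e_h\|$. Splitting the neighbors of $h$ into groups of size at most $k$ and using Lemma 1(i) gives

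$$\sum_{e\ni h}\langle A_e,\Delta\rangle^2\le C\,\frac{\deg h}{k}\|\Sigma\mathbf e_h\|^2.$$

The corresponding sum over light edges is at most $6\|\Delta\|_F^2$, by Lemma 1(ii) with the empty set. Hence the residual $r_e:=\delta_e-\langle A_e,\Delta\rangle$ satisfies $\|r\|^2\le Cq_i$.

*Edges with one heavy endpoint.* For $t\notin H$, put $\eta_t=Z_H^+(r_{\{t,h\}})_{h\in H}$, reading $r$ as zero off $G$. Put $\eta_h=0$ for $h\in H$. Then $\langle\eta_t,z_h\rangle=r_{\{t,h\}}$, and the matrix $\eta$ with these rows has $\|\eta\|_F^2\le2\|r\|^2$.

*Light edges.* For light $e=\{s,t\}$, put

$$r'_e=r_e-\langle\eta_s,z_t\rangle-\langle z_s,\eta_t\rangle,\qquad r''_e=\langle\eta_s,\eta_t\rangle .$$

Lemma 1(i) and the degree bound give $\|r'\|^2\le Cq_i$. Also $\|r''\|\le\|\eta\|_F^2\le Cq_i$. For a vector $f$ on light edges, let $\mathsf Rf$ be the element of $\operatorname{span}\{\bar A_e\}$ with $\langle\bar A_e,\mathsf Rf\rangle=f_e$ on light edges. By Lemma 1(ii), $\|\mathsf Rf\|_F^2\le8\|f\|^2$. Moreover $\langle A_e,\mathsf Rf\rangle$ equals $f_e$ on light edges and zero on the other edges of $G$.

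Define

$$F_\pm(W,Z)=\big(W\pm(\Delta+\mathsf Rr')-\mathsf Rr'',\ Z\pm\eta\big).$$

Checking the three kinds of edges gives $a_e(F_\pm\omega)=a_e(\omega)\pm\delta_e$ for all $e\in G$. For a fixed record, these formulas define $F_\pm$ on the whole space. Each map first translates $W$ by a function of $Z$, and then translates the non-heavy rows of $Z$ by a function of the heavy rows. Each is therefore a volume-preserving bijection.

In the product $\pi(F_+\omega)\pi(F_-\omega)$ the first-order terms cancel. We get $\sqrt{\pi(F_+\omega)\pi(F_-\omega)}=\pi(\omega)e^{-\Xi_i}$, where

$$\Xi_i=\frac d2\Big(\|\Delta+\mathsf Rr'\|_F^2+\|\eta\|_F^2+\|\mathsf Rr''\|_F^2\Big)-d\,\langle W,\mathsf Rr''\rangle .$$

Lemma 2 controls the last term:

$$|\langle W,\mathsf Rr''\rangle|=\Big|\sum_e\lambda_er''_e\Big|=\tfrac12\big|\operatorname{tr}(\eta^\top\Lambda\eta)\big|\le\tfrac12\|\eta\|_F^2 .$$

So $\Xi_i\le Cd(q_i+q_i^2)$ on $\Omega_{\mathsf r}$. Call $i$ *cheap* for the record if $q_i\le160\epsilon^2N/m$. For small $c_0$, cheap indices have $\Xi_i\le1$. By (6), at most $m/16$ indices are not cheap.

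Let $\mathbb P_{-i}$ be the game in which the shift is added rather than subtracted. Under $\mathbb P_{\pm i}$, every point of $F_\pm(\Omega_{\mathsf r})$ produces the record $\mathsf r$. For cheap $i$, a change of variables and the Cauchy–Schwarz inequality give

$$\sqrt{\mathbb P_i(\mathsf r)\,\mathbb P_{-i}(\mathsf r)}\ge\int_{\Omega_{\mathsf r}}\sqrt{\pi(F_+\omega)\pi(F_-\omega)}\,d\omega\ge\tfrac13\mathbb P_0(\Omega_{\mathsf r}).$$

Sum over the records for which $i\in\mathcal I$ and $i$ is cheap. Applying Cauchy–Schwarz again, with $\sum_{\mathsf r}\mathbb P_{-i}(\mathsf r)\le1$, yields

$$\sqrt{\mathbb P_i(i\in\mathcal I)}\ge\tfrac13\,\mathbb P_0(i\in\mathcal I,\ i\text{ cheap},\ \mathcal G).$$

For the excluded $U,V$ the right side is zero. By Jensen's inequality the bound survives averaging over $U,V$ and the player's randomness. Averaging over $i$ proves the lemma. ∎

We now prove Theorem 1. It suffices to prove the third term and the sum of the first two terms separately. We may assume that the learner is defined, and respects its budget, on all real answer sequences.

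*The third term.* Let $\epsilon=\sqrt{c_0m/(dN)}\le1$. Draw $W$ as above, replacing it by zero if $\|W\|>3$. In instance $i$, model $i$ is $P_{W,0}$ and all others are $P_{W,1}$, so $L^*=0$. Generate the sample of round $t$ from $u_t,v_t,z_t$, whichever model is chosen.

Except with probability $10^{-4}$, neither $W$ nor any $\psi$ is replaced, and the indices $\tau$ in (1) are distinct. Diagonal kernel values always equal one. On this event, for $s\ne t$,

$$27\kappa(x^{(s)},x^{(t)})=3\langle u_s,u_t\rangle+3\langle v_s,v_t\rangle+\epsilon+a_{\{s,t\}}(W,Z)-\epsilon\mathbf 1\big\{i\in\{b^{(s)},b^{(t)}\}\big\}.$$

A player can therefore simulate the learner by naming $\{b^{(s)},b^{(t)}\}$. Let it output the set $\mathcal I$ of models used at most $T/2$ times. Then $|\mathcal I|\ge m/2$, so Lemma 3 gives an $i$ with $\mathbb P_i(i\in\mathcal I)\ge1/64$. In instance $i$, this event forces $L(\hat P^{(T)})\ge\epsilon/108$, by the middle coordinate of (1). Hence for some fixed $W$,

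$$R\ge c\epsilon\ge c'\sqrt m\,/(N^{3/4}\iota^{5/2}).$$

*The first two terms.* We follow Auer et al. (2002). Take $x\in\{\pm1\}$ and $\kappa(x,x')=xx'$. Let $\mu=\sqrt\ell/4$ and $\delta=\sqrt{m/(32n)}$. In instance $0$ all models have mean $\mu+\delta$. In instance $i$, model $i$ has mean $\mu$ instead, so $L^*=\mu^2\le\ell$.

Reveal the value of a sample when it first enters an evaluation. At most $2n$ values are revealed. The divergence between the two sample laws is at most $2\delta^2$. By the chain rule and Pinsker's inequality, the total variation distance between the transcripts in instances $0$ and $i$, averaged over $i$, is at most $\sqrt{2\delta^2n/m}=1/4$. So in some instance $i$, model $i$ is used at most $T/2$ times with probability at least $1/4$. The expected sample mean is then at least $\mu+\delta/8$. Jensen's inequality gives $R\ge\mu\delta/4+\delta^2/64$. ∎

*The Gaussian and cubic kernels.* On the unit sphere, both are power series in $\langle x,y\rangle$ with nonnegative coefficients and linear coefficient at least $1/3$. Thus inner products determine the kernel values, and $\mathrm{MMD}^2(P,Q)\ge\frac13\|\mathbb E_Px-\mathbb E_Qx\|^2$. Take $Q=P_{W,0}$. Treat the at most $2N$ reference samples that are used as further vertices, which changes $\iota$ by a constant factor. On edges meeting these vertices, the player names the empty set and omits the added $\epsilon$. The proof of the third term is otherwise unchanged.

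### A.2 Proof of Theorem 2

We first analyze the three components of the algorithm.

**Lemma 4.** *Fix a block with $w>B$ and sum $S$, and a vector $y$ with $\|y\|\le1$. Except with probability $6we^{-a/2}$,*

$$|\langle\theta_k-S,y\rangle|\le\rho w/k\qquad\text{for all }k\le s.\tag{7}$$

*Moreover, $\mathbb E\theta_s=S$, $\mathbb E\|\theta_s-S\|^2\le2w^2/s$ and $\mathbb E\langle\theta_s-S,y\rangle^2\lesssim w/B$.*

*Proof.* The difference $\theta_k-\theta_{2k}$ is $w/k$ times the sum of the $k/g$ group totals $D_g$. Given the previous level, these totals are independent and symmetric. Also $\mathbb E\|D_g\|^2\le g$, because $\mathbb E[\sigma_j\langle D_{j-1},v_j\rangle]\le0$. This proves unbiasedness and gives $\mathbb E\|\theta_s-S\|^2\le\sum_{k\ge s}w^2/k\le2w^2/s$.

For the tail bound, consider the idealized walk of Dwivedi and Mackey (2021). It takes $\sigma_j=-\langle D_{j-1},v_j\rangle/a$ whenever this number lies outside $[-1,1]$. Then

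$$D_j=(I-v_jv_j^\top/a)D_{j-1}+\zeta_jv_j,$$

where, conditionally, $\zeta_j$ is centered and lies in an interval of length two. We have $a\|(I-v_jv_j^\top/a)y'\|^2+\langle v_j,y'\rangle^2\le a\|y'\|^2$ for all $y'$. Hoeffding's lemma and induction therefore give $\mathbb Ee^{\langle D_j,y'\rangle}\le e^{a\|y'\|^2/2}$.

The true and idealized walks agree until some $|\langle D_{j-1},v_j\rangle|$ exceeds $a$. So the true walk satisfies $|\langle D_g,y\rangle|\le a$ except with probability $2(g+1)e^{-a/2}$. Condition on these absolute values and apply Hoeffding's inequality to their independent signs. Except with probability $(4k+2)e^{-a/2}$,

$$|\langle\theta_k-\theta_{2k},y\rangle|\le\frac wk\,a^{3/2}\sqrt{k/g}\le\frac{a^{3/2}w}{\min\{k,s\}}.$$

Summing over levels proves (7). The last claim follows from (7), $s^2>Bw/4$ and $\|\theta_s-S\|\le2w$. ∎

For the analysis, draw in each round an independent potential sample from every model. Let $y^I_{t,i}$ be the estimate that would result from choosing model $i$, and let $\mathbb E_{t-1}$ denote expectation given the past.

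**Lemma 5.** *For each pair $(I,I')$ with $|I|=w$:*

*(a) $\mathbb E\big|\mathbb E_{t-1}y^I_{t,i}-\langle\theta^I,\mu_i\rangle\big|\le(TN)^{-10}$ for all $t\in I'$ and $i\in[m]$.*

*(b) $\mathbb E\sum_{t\in I'}(y_t^I)^2\lesssim w\,\mathbb E\|S_I\|^2+w^2+w^{5/2}B^{-3/2}$.*

*(c) Except with probability $(TN)^{-10}$, the pair uses at most $C\iota^3Bw$ evaluations.*

*Proof.* All claims are immediate if $w\le B$. Otherwise call $x$ *regular* if (7) holds for $y=\phi(x)$. For regular $x$, the value $h(x)$ lies in every interval (2), so

$$|h_k(x)-h(x)|\le\min\{4\rho w/k,\ |e_k(x)|\}\qquad(B\le k<s).\tag{8}$$

The first bound gives $|\bar y|\le17J\rho w$, so no clipping occurs. For every $x$, the sum (3) has mean $h(x)$ over $\xi$, and $|\bar y|\le15\rho w^2$.

Each potential sample is independent of the block and its thinning. By Lemma 4 it is irregular with probability at most $6we^{-a/2}$. For large $C_1$ this proves (a). By a union bound over rounds and models, it also shows that irregular samples contribute at most one to (b).

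For regular $x$, (7) gives $h(x)^2\lesssim\|S_I\|^2+w$. The Cauchy–Schwarz inequality and the second bound in (8) give

$$\operatorname{Var}_\xi(\bar y)\le6J\sum_{B\le k<s}\frac kB\,e_k(x)^2.$$

An update decreases $\|\theta_s-\vartheta_k\|^2$ by at least $e_k(x)^2$. It occurs with probability $k/w$, independently of $x$ and the past. Hence

$$\frac kw\,\mathbb E\sum_{t\in I'}e_k(x^{(t)})^2\le\mathbb E\|\theta_s\|^2\le\mathbb E\|S_I\|^2+2w^2/s .$$

These bounds and $w^3/(Bs)\le2w^{5/2}B^{-3/2}$ prove (b).

Thinning costs $O(kg)=O(Bw)$ evaluations per level. By Chernoff bounds, with the stated probability each $\vartheta_k$ is updated at most $C\iota k$ times, and each $h_k$ is needed in (3) at most $C\iota Bw/k$ times. An update then costs $O(\iota s)$ evaluations and a value of $h_k$ costs $O(\iota k)$. Summing proves (c). ∎

The next lemma is a standard log-barrier bound (Wei and Luo, 2018), included for completeness.

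**Lemma 6.** *Run the log-barrier learner for at most $T$ rounds. Suppose the potential losses $y_{t,i}\in[-Y,Y]$ are conditionally independent of $b^{(t)}$ given the past, and $y_t=y_{t,b^{(t)}}$. For every fixed probability vector $\alpha$,*

$$\mathbb E\sum_t\sum_i(p_{t,i}-\alpha_i)\,y_{t,i}\lesssim mY+\Big(m\,\mathbb E\sum_ty_t^2\Big)^{1/2}.$$

*Proof.* Let $q=(1-1/T)\alpha+\mathbf 1/(mT)$, so that $\mathsf D(q,\mathbf 1/m)\le m\log T$. The optimality condition for $p_{t+1}$ gives

$$\eta\langle p_t-q,\hat y_t\rangle\le\mathsf D(q,p_t)-\mathsf D(q,p_{t+1})+\eta\langle p_t-p_{t+1},\hat y_t\rangle-\mathsf D(p_{t+1},p_t).$$

The last two terms total at most

$$\sup_{r>0}\{\eta y_t(1-r)-(r-1-\log r)\}=\eta y_t-\log(1+\eta y_t)\le\eta^2y_t^2 .$$

So a run contributes at most $3m\log T/\eta$ to $\sum_t\langle p_t-q,\hat y_t\rangle$. The final step size is either $1/(2Y)$ or satisfies $4\eta^2\sum_ty_t^2>m\log T$. Summing the geometric series over runs gives at most $12mY\log T+12(m\log T\sum_ty_t^2)^{1/2}$. Take expectations. Replacing $q$ by $\alpha$ costs at most $2Y$. ∎

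We now prove Theorem 2. The lengths $|I|$ of all pairs sum to $O(JT_0)$. By Lemma 5(c), for large $C_2$ the budget runs out with probability at most $1/T$. Since $0\le L\le1$, we may analyze the algorithm without this cutoff.

Put $\tilde S_I=S_I-|I|\mu^*$. Optimality of $\mu^*$ gives $\langle\mu^*,\mu_i-\mu^*\rangle\ge0$ for all $i$, and therefore

$$\mathbb E\langle\mu^*,\tilde S_I\rangle\ge0\qquad\text{for every fixed }I.\tag{9}$$

For an epoch $E$ of length $\nu$, define

$$\Psi=\mathbb E\sum_{I\subseteq E\text{ dyadic}}\|\tilde S_I\|^2,\qquad\Gamma=\mathbb E\langle\mu^*,\tilde S_E\rangle,\qquad F=3\Psi+\nu\Gamma .$$

A superscript minus denotes the same quantity for $E^-$. For an epoch other than the first, we bound

$$\Phi:=\mathbb E\sum_{(I,I')}c_I\langle S_I,\tilde S_{I'}\rangle$$

from both sides, where the sum runs over the pairs of that epoch.

*Lower bound on $\Phi$.* Expanding the squares gives

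$$\sum_{I\subseteq E\text{ dyadic}}\|\tilde S_I\|^2=(1+\log_2\nu)\sum_{t\in E}\|\tilde S_{\{t\}}\|^2+2\sum_{(I,I')\ne(E^-,E)}c_I\langle\tilde S_I,\tilde S_{I'}\rangle .$$

By (9), the pairs inside $E$ contribute at least $\Psi/2-2J\nu$ to $\Phi$. Since $|E^-|\ge\nu/2$, the pair $(E^-,E)$ contributes at least $(\nu\Gamma-\Psi-\Psi^-)/8$. Using $\Psi^-\le F^-/3$, we obtain

$$F\le F^-/3+8\Phi+16J\nu.\tag{10}$$

*Upper bound on $\Phi$.* Write $S_I=\theta^I+(S_I-\theta^I)$. Both parts are fixed before $I'$ begins. Lemmas 5(a) and 6, with comparator $\alpha^*$, give

$$\mathbb E\sum_{(I,I')}c_I\langle\theta^I,\tilde S_{I'}\rangle\lesssim m\nu+\Big(m\,\mathbb E\sum_{t\in E}y_t^2\Big)^{1/2}.$$

At most $J$ pairs are active in a round, and $\|S_I\|^2\le2\|\tilde S_I\|^2+2|I|^2L^*$. So Lemma 5(b) gives

$$\mathbb E\sum_{t\in E}y_t^2\lesssim\nu(\Psi+\Psi^-)+\nu^3L^*+\nu^2+\nu^{5/2}B^{-3/2}.$$

For the second part, let $\Pi$ project onto $\operatorname{span}\{\mu_1,\dots,\mu_m\}$. The component of $\phi(x^{(t)})-\mu^*$ orthogonal to this span is conditionally centered. Hence

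$$\mathbb E\langle S_I-\theta^I,\tilde S_{I'}\rangle=\mathbb E\langle\Pi(S_I-\theta^I),\tilde S_{I'}\rangle .$$

Lemma 4, applied to an orthonormal basis of the span, gives $\mathbb E\|\Pi(S_I-\theta^I)\|^2\lesssim m|I|$. By Cauchy–Schwarz, the second part contributes $\tilde O(\sqrt{m\nu\Psi})$ in total.

*Solving the recursion.* Put $M(\nu)=m\nu+\sqrt{m\nu^3L^*}+\sqrt m\,\nu^{5/4}B^{-3/4}$. We have shown that

$$\Phi\lesssim\sqrt{m\nu(F+F^-)}+M(\nu).$$

By the inequality of arithmetic and geometric means, $8\Phi\le(F+F^-)/9+\tilde O(M(\nu))$. Substituting in (10) gives

$$F\le F^-/2+\tilde O(M(\nu)).$$

The first epoch has $F\le14$, and $M$ is increasing. By induction, $F\lesssim M(\nu)$ in every epoch. There are at most $2J$ epochs, and $M(\nu)/\nu$ is also increasing, so

$$\mathbb E\|\tilde S_{[T_0]}\|^2\lesssim M(T_0),\qquad\mathbb E\langle\mu^*,\tilde S_{[T_0]}\rangle\lesssim M(T_0)/T_0 .$$

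The vectors $\tilde S_{[T_0]}$ and $T_0(\mu_{\bar\alpha}-\mu^*)$ differ by a centered martingale sum with second moment at most $T_0$. Therefore

$$X:=\mathbb E[L(\bar\alpha)]-L^*=\mathbb E\|\mu_{\bar\alpha}-\mu^*\|^2+2\,\mathbb E\langle\mu^*,\mu_{\bar\alpha}-\mu^*\rangle\lesssim\frac m{T_0}+\sqrt{\frac{mL^*}{T_0}}+\frac{\sqrt m}{(BT_0)^{3/4}}.$$

Since $n\lesssim T_0$ and $N\lesssim BT_0$, this is the claimed bound for $\bar\alpha$.

Finally, $S_{[T]}-T\mu_{\bar\alpha}$ is a martingale sum with second moment at most $T$. Minkowski's inequality gives

$$R\le X+2\sqrt{(L^*+X)/T}+1/T,\tag{11}$$

which completes the proof. ∎

For MMD, the last step can be applied to the features $(\phi_0(x)-\mathbb E_Q\phi_0)/2$. The bound therefore also holds for the discrepancy between the generated samples and $Q$ itself.

### A.3 Proof of Proposition 1

Run the log-barrier learner with $Y=1$ for $n'=\lfloor n/2\rfloor$ steps. In each step, draw two independent samples from the mixture $p_t$, and charge their kernel value $y_t\in[0,1]$ to the model that produced the first. Then $\mathbb E_{t-1}y_t^2\le\mathbb E_{t-1}y_t=L(p_t)$. The conditional regret against $\alpha^*$ is

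$$L(p_t)-\langle\mu^*,\mu_{p_t}\rangle\ge\tfrac12\big(L(p_t)-L^*\big).$$

Let $X'=\mathbb E\sum_t(L(p_t)-L^*)$. Lemma 6 gives $X'\lesssim m+\sqrt{m(X'+n'L^*)}$, and hence $X'\lesssim m+\sqrt{mn'L^*}$.

Draw the remaining samples from $\bar\alpha=\sum_tp_t/n'$. By convexity, $\mathbb E[L(\bar\alpha)]-L^*\le X'/n'$. Again $S_{[T]}-T\mu_{\bar\alpha}$ is a martingale sum with second moment at most $T$, so (11) applies. ∎

### A.4 Proof of Theorem 3

*Unrestricted mixtures.* The upper bound is Theorem 2 with output $\bar\alpha$. For the lower bound, take $\ell=0$ in Appendix A.1, so that both families of hard instances contain a model with zero loss. Replace the event that model $i$ is used at most $T/2$ times by the event $\hat\alpha_i\le1/2$. Both arguments then apply to $L(\hat\alpha)$.

*Lower bound for $r\le m/2$.* Use construction (1) with $N'=\lceil4N/m\rceil$ in place of $N$, the corresponding dimension $d'$, and

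$$\epsilon=\sqrt{c_0/(d'N')}\ge c\,(m/N)^{3/4}/\log^{5/2}N .$$

Place the models in mutually orthogonal subspaces, with independent matrices $W_1,\dots,W_m$. In instance $0$, model $j$ is $P_{W_j,1}$ for every $j$. In instance $i$, model $i$ is changed to $P_{W_i,0}$. Evaluations between different models always return zero.

Let $\mathcal V_i$ be the event that $\hat\alpha_i=0$ and that at most $N'$ evaluations are made within model $i$. In every run, at least $m/4$ of these events hold. So some $i$ has $\mathbb P(\mathcal V_i)\ge1/4$ in instance $0$.

Consider the game of Lemma 3 with a single alternative and budget $N'$. The player simulates all models other than $i$ itself, and uses the game for evaluations within model $i$, always naming the alternative. It stops if more than $N'$ of them are requested. It outputs a nonempty set exactly when $\mathcal V_i$ occurs. Allowing for the coupling error, in instance $i$,

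$$\mathbb P(\mathcal V_i)\ge\tfrac19\big(\tfrac18-10^{-4}\big)^2-10^{-4}>10^{-3}.$$

On $\mathcal V_i$, orthogonality gives $L(\hat\alpha)=\frac{\epsilon}{27}\sum_j\hat\alpha_j^2\ge\epsilon/(27r)$. Fixing suitable matrices $W_j$ proves the bound.

*Upper bound for $r=1$.* If $N/m$ is below a fixed power of $\iota$ times a constant, the claim is trivial. Otherwise let $w\ge4$ be a power of four. For model $i$, draw two independent blocks of $w$ samples and thin them with $B=1$, obtaining $\theta,\theta'$ supported on $\sqrt w$ points each. Computing $\hat L_i=\langle\theta,\theta'\rangle/w^2$ takes $O(Jw)$ evaluations in total.

By Lemma 4, the errors $\theta/w-\mu_i$ and $\theta'/w-\mu_i$ are independent and centered. Their covariance has norm $\tilde O(1/w)$ and trace $O(w^{-1/2})$. Hence $\hat L_i$ has mean $L(P_i)$ and variance $\tilde O(L(P_i)/w+w^{-3/2})$. By Chebyshev's inequality, with probability at least $3/4$,

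$$|\hat L_i-L(P_i)|\le\tfrac12L(P_i)+\tilde O(w^{-3/4}).$$

Medians of $O(\iota)$ repetitions satisfy this for all $i$ with probability at least $1-1/N$. Since some model has zero loss, the model with the smallest median has expected loss $\tilde O(w^{-3/4})$. The budget allows $w=\tilde\Theta(N/m)$, which proves the claim. ∎
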